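# A closed range theorem for monotone polynomial mappings, and regularity for polynomial elliptic systems in two and three variables

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Frehse [9] considered mappings $T$ of a real reflexive Banach space $B$ into its dual. In his main special case, normalized by $T0=0$, the assumptions are:

(0.1) $\langle Tu-Tv,u-v\rangle\ge0$ for $u,v\in B$.

(0.2) $\langle T(u+tv),w\rangle$ is a polynomial in $t$ for $u,v,w\in B$.

(0.3) $\langle Tu,u\rangle\ge c\|u\|^p-K\|Qu\|^p-K$, with $p>1$ and a projection $Q$ of finite rank.

He found that the range $R(T)$ is then a closed linear subspace of finite codimension. In his application to elliptic systems, the growth of the coefficients has to match the exponent in (0.3). This excludes even the Euler equation of $\int|\nabla u|^2+|\partial_1u|^4$.

We show that (0.1) and (0.2) already contain a growth condition and a matching coercivity condition. If $S$ is the skew part of $T'(0)$, then
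$$|\langle Tu-Su,v\rangle|\le C\big(\langle Tu,u\rangle+\langle Tv,v\rangle\big),\tag{0.4}$$
where $C$ depends only on the degree of $T$. We draw three conclusions.

*Closed range* (Theorem 2.2). Under (0.1) and (0.2) alone, $Z=T^{-1}(0)$ is a closed linear subspace, possibly of infinite dimension. The Fredholm alternative $R(T)=Z^\perp$ holds if and only if
$$\inf\{\|Tu\|:\operatorname{dist}(u,Z)=1\}>0.$$
This is Banach's condition for linear operators. In particular, a surjective $T$ is a homeomorphism, and its inverse is Hölder continuous on bounded sets.

*Solvability* (Theorem 3.1). The alternative holds, in the class of functions of finite energy, for monotone polynomial systems of any order and degree with bounded measurable coefficients. The only ellipticity required is a Gårding inequality with exponent 2.

*Regularity* (Theorems 4.1 and 4.2). Let $A$ be any strictly monotone polynomial mapping of the space of $N\times n$ matrices into itself, and let $f$ be locally Lipschitz. Let $u$ be a finite energy solution of $-\operatorname{div}A(\nabla u)=f$. Then, in the interior:

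(0.5) If $n\le3$, $u$ is Hölder continuous.

(0.6) If $n=2$ and $A=F'$ with a uniformly convex polynomial $F$, then $u\in C^1$. If also $F''>0$ and $f$ is analytic, $u$ is analytic.

Uniform convexity is meant in the weak sense (4.2), which allows $F''$ to degenerate. Neither the degree nor $N$ is restricted. Statement (0.5) fails for $n\ge4$ by the examples of Giaquinta [11] and Marcellini [13]. We also give a strictly monotone cubic system in the plane, not variational, with a Lipschitz solution that is not $C^1$.

The closest earlier result is due to De Filippis, Koch and Kristensen [6, Theorem 1.5]. They treat even convex polynomials $F$ with non-negative homogeneous components and a power lower bound for $F''$. They obtain Hölder continuity for $n=3$ and, in the non-degenerate case, analyticity for $n=2$. For general non-degenerate integrands of $(p,q)$-growth in the plane, the theorem of Bildhauer and Fuchs [2] requires $q<2p$. The planar $C^1$ theorems for degenerate problems in [3], [7], [12] concern scalar equations. To our knowledge, (0.6) is new for vector-valued minimizers even of $\int|\partial_1u|^4+|\partial_2u|^4$.

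On the abstract side, (0.4) is a quantitative form of the condition which Brezis and Haraux [4] impose as a hypothesis. A structure theorem for convex polynomials on $\mathbf R^n$ was given by Slot, Steurer and Wiedmer [16]. Without monotonicity, the open mapping theorem fails already for bilinear maps [5]. Unlike [9], we always assume exact rather than asymptotic monotonicity.

## 1. The algebraic case

Let $V$ be a real vector space, $V'$ its algebraic dual, and $q\ge2$ an integer. We study mappings $T:V\to V'$ with $T0=0$ and the following properties.

(1.1) *Bounded degree.* $\langle T(u+tv),w\rangle$ is a polynomial in $t$ of degree at most $q-1$.

(1.2) *Monotonicity.* $G(u,v):=\langle Tu-Tv,u-v\rangle\ge0$.

We call $E(u)=\langle Tu,u\rangle$ the energy of $u$. On finite dimensional subspaces $\langle Tu,w\rangle$ is a polynomial in $u$, so the directional derivative $T'(z)u$ is linear in $u$. Define
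$$\langle Su,v\rangle=\tfrac12\big(\langle T'(0)u,v\rangle-\langle T'(0)v,u\rangle\big),\qquad P=T-S.$$
The mappings $P$ and $T$ have the same $G$ and $E$, and $P'(0)$ is symmetric. We call $T$ a gradient if every $T'(z)$ is symmetric; then $S=0$.

In this section the constants $c,C>0$ depend only on $q$. We use repeatedly that all norms on a finite dimensional space of polynomials are equivalent.

**Theorem 1.1.** *Under (1.1) and (1.2),*
$$|\langle Pu,v\rangle|\le C\big(E(u)+E(v)\big),\qquad u,v\in V.\tag{1.3}$$

The proof needs

**Lemma 1.1.** *For $t\in\mathbf R$,*
$$E(tu)\le C\max(t^2,|t|^q)\,E(u).\tag{1.4}$$

*Proof.* The polynomial $E(tu)=t\langle T(tu),u\rangle=\sum_{k=2}^qc_kt^k$ is non-negative and non-decreasing on $[0,1]$. Hence $\sum|c_k|\le CE(u)$. ∎

*Proof of Theorem 1.1.* Write
$$a(s)=\langle P(su),v\rangle=\sum_{k\ge1}a_ks^k,\qquad b(t)=\langle P(tv),u\rangle=\sum_{k\ge1}b_kt^k,$$
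and put $M=E(u)+E(v)$. Since $G(su,tv)\ge0$, Lemma 1.1 gives
$$t\,a(s)+s\,b(t)\le E(su)+E(tv)\le CM,\qquad |s|,|t|\le1.$$
The left side has mean value zero on this square. Its $L^1$-norm, and therefore each of its coefficients, is bounded by $CM$. These coefficients are $a_k,b_k$ for $k\ge2$, and $a_1+b_1=2a_1$. Thus $|a(1)|\le CM$. ∎

Apply (1.3) to $u$ and $v/\varepsilon$, multiply by a small $\varepsilon$, and use (1.4). This gives
$$|\langle Pu,v\rangle|\le\tfrac12E(u)+CE(v).\tag{1.5}$$
For a convex combination $u=\sum t_iu_i$ we have $E(u)=\sum t_i\langle Pu,u_i\rangle$, whence
$$E\Big(\sum t_iu_i\Big)\le C\sum t_iE(u_i).\tag{1.6}$$
In finite dimensions the same argument applies to integral means.

For $\lambda>0$ let $[\,\cdot\,]_\lambda$ be the Minkowski functional of the absolutely convex hull of $\{E\le\lambda\}$. It is a seminorm, and
$$c\min\big([u]_\lambda^2,[u]_\lambda^q\big)\le E(u)/\lambda\le C\max\big([u]_\lambda^2,[u]_\lambda^q\big).\tag{1.7}$$
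Indeed, $E(u/t)>\lambda$ for $0<t<[u]_\lambda$, while $E(u/t)\le C\lambda$ for $t>[u]_\lambda$ by (1.4) and (1.6). Now apply (1.4). Normalizing $[u]_\Lambda=1$, we deduce from (1.7) that
$$c(\Lambda/\lambda)^{1/q}[u]_\Lambda\le[u]_\lambda\le C(\Lambda/\lambda)^{1/2}[u]_\Lambda,\qquad\lambda\le\Lambda.\tag{1.8}$$
All these seminorms have the null space $\{E=0\}$.

**Theorem 1.2.** *Assume (1.1) and (1.2), and let $E(u),E(v)\le\lambda$. Then for $w\in V$*
$$|\langle Pu-Pv,w\rangle|\le C\lambda[u-v]_\lambda[w]_\lambda,\tag{1.9}$$
$$G(u,v)\ge c\lambda[u-v]_\lambda^q,\tag{1.10}$$
$$\big|(1+E(u))^{1/q}-(1+E(v))^{1/q}\big|^q\le CG(u,v).\tag{1.11}$$
*If $T$ is a gradient, then also*
$$|\langle Tu-Tv,w\rangle|\le C\big(\lambda G(u,v)\big)^{1/2}[w]_\lambda.\tag{1.12}$$

*Proof.* Let $[z]_\lambda,[e]_\lambda,[w]_\lambda\le1$. By (1.3) and (1.7), the polynomial $\langle P(z+te),w\rangle$ is bounded by $C\lambda$ on $[0,1]$. So is its derivative at $0$. By homogeneity,
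$$|\langle P'(z)e,w\rangle|\le C\lambda[e]_\lambda[w]_\lambda\qquad([z]_\lambda\le1)$$
for all $e,w$. Integration from $v$ to $u$ gives (1.9). For a gradient, the form $\int_0^1T'(v+t(u-v))\,dt$ is symmetric and non-negative, and its Schwarz inequality gives (1.12).

For (1.10) let $\tau=[u-v]_\lambda\in(0,2]$, and put $y=v+R(u-v)/\tau$ with $R\ge2$. Then $R-1\le[y]_\lambda\le R+1$. By (1.5), (1.7) and (1.9),
$$G(y,v)=E(y)+E(v)-\langle Py,v\rangle-\langle Pv,y\rangle\ge\lambda\big(c(R-1)^2-CR\big).$$
Choose $R=R(q)$ so that $G(y,v)\ge\lambda$. Lemma 1.1, applied to the mapping $z\mapsto T(v+z)-Tv$, yields $G(y,v)\le C(R/\tau)^qG(u,v)$. This is (1.10).

Finally, (1.9) implies $|E(u)-E(v)|\le C\lambda[u-v]_\lambda$. With $\lambda=1+E(u)+E(v)$, the left side of (1.11) is therefore at most $C\lambda[u-v]_\lambda^q$. Now use (1.10). ∎

## 2. The Banach space case

We use the following classical facts (see [15], [17]). Let $B$ be reflexive, and let $T:B\to B^*$ be monotone and weakly continuous along lines. Then $T$ is locally bounded and demicontinuous, and $\overline{R(T)}$ is convex. If $\langle Tu,u\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$, then $T$ is surjective.

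For a mapping as in section 1, the *energy space* $X$ is the completion of $V/\{E=0\}$ in the norm $[\,\cdot\,]_1$. Let $j:V\to X$ be the canonical map.

**Theorem 2.1.** *Let $T0=0$ and let (1.1), (1.2) hold. Then $X$ is reflexive, and*
$$T=S+j^*\hat Pj,$$
*where $\hat P$ is a monotone homeomorphism of $X$ onto $X^*$. On bounded sets $\hat P$ is Lipschitz continuous, and $\hat P^{-1}$ is Hölder continuous with exponent $1/(q-1)$.*

*Proof.* By (1.7)–(1.10), $P$ induces a mapping $\hat P:X\to X^*$ which is Lipschitz on bounded sets and satisfies
$$\langle\hat Px-\hat Py,x-y\rangle\ge c_R\|x-y\|^q\quad(\|x\|,\|y\|\le R),\qquad\langle\hat Px,x\rangle\ge c\|x\|^2\quad(\|x\|\ge1).$$
It remains only to prove reflexivity. We use a duality argument from renorming theory, cf. [8, Chapter V].

Extend $E$ to $X$ and put $\Phi(x)=E(x)+E(-x)$. This function is bounded on bounded sets and is a polynomial of degree at most $q$ on lines. Hence
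$$\Phi(x+h)+\Phi(x-h)-2\Phi(x)\le C_R\|h\|^2\qquad(\|x\|\le R,\ \|h\|\le1).$$
Also $\Phi$ grows superlinearly. Its convex conjugate $\Phi^*$ is thus Lipschitz on bounded sets, and $U=\{\Phi^*\le1\}$ is the unit ball of an equivalent norm on $X^*$.

Let $f\pm g\in U$. Almost maximizers $x$ of $\langle f,x\rangle-\Phi(x)$ lie in a fixed ball. Testing $\Phi^*(f\pm g)$ with $x\pm h$, we obtain
$$2\ge2\Phi^*(f)+2\langle g,h\rangle-C\|h\|^2,\qquad\|h\|\le1.$$
Therefore $\Phi^*(f)\le1-c\|g\|^2$, and $(1+c'\|g\|^2)f\in U$. So $U$ is uniformly convex, and $X^*$ and $X$ are reflexive. ∎

**Theorem 2.2.** *Let $B$ be a real reflexive Banach space, and let $T:B\to B^*$ satisfy (0.1), (0.2) and $T0=0$. Then (1.1) holds for some $q$. The set $Z=T^{-1}(0)$ is a closed linear subspace, $Tu=Tv$ if and only if $u-v\in Z$, and $\overline{R(T)}=Z^\perp$. Moreover, the following are equivalent.*

(a) *$R(T)$ is closed.*

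(b) *$Tu=f$ is solvable for every $f\in Z^\perp$.*

(c) *$\inf\{\|Tu\|:\operatorname{dist}(u,Z)=1\}>0$.*

(d) *For every $R$ there is a constant $C_R$ such that*
$$\operatorname{dist}(u-v,Z)\le C_R\|Tu-Tv\|^{1/(q-1)}\qquad\text{if }\|Tu\|,\|Tv\|\le R.$$

We begin with

**Lemma 2.1.** *Under these assumptions (1.1) holds for some $q$, and $T$ is bounded on bounded sets.*

*Proof.* The functions
$$D_k(u,v,w)=\sum_{i=0}^k(-1)^i\binom ki\langle T(u+iv),w\rangle,\qquad k\ge2,$$
are continuous on $B^3$, and their zero sets cover $B^3$. By Baire's theorem some $D_q$ vanishes on an open set. Being a polynomial on lines, it vanishes identically, and (1.1) follows. Since $T$ is bounded near $0$, interpolation along rays gives the second assertion. ∎

*Proof of Theorem 2.2.* By the lemma, $S:B\to B^*$ and $j:B\to X$ are bounded. Hence $T$ is continuous.

If $Tu=Tv$, then $G(u,v)=0$. Thus $ju=jv$ by (1.10), and then $Su=Sv$. The converse is clear from Theorem 2.1. Consequently $Z=\ker j\cap\ker S$, and $R(T)\subset Z^\perp$.

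Next suppose $\sup_u\langle Tu,v\rangle<\infty$; compare [9, Lemma 1.1]. The non-decreasing polynomial $\langle T(tv),v\rangle$ is then constant, so $jv=0$. Hence $\langle Tu,v\rangle=-\langle Sv,u\rangle$, which forces $Sv=0$. Thus $v\in Z$. Since $\overline{R(T)}$ is convex, the separation theorem gives $\overline{R(T)}=Z^\perp$. In particular (a) and (b) are equivalent.

Passing to $B/Z$, we may now assume $Z=0$. We compare the conditions with the homogeneous inequality
$$\|v\|\le C(\|Sv\|+[v]_1),\qquad v\in B.\tag{2.1}$$

If (b) holds, the linear map $(u,\varphi)\mapsto Su+j^*\varphi$ sends $B\times X^*$ onto $B^*$. By the linear open mapping theorem, each $f$ of norm one has such a representation with $\|u\|+\|\varphi\|\le C$. Then $\langle f,v\rangle=-\langle Sv,u\rangle+\langle\varphi,jv\rangle$, and (2.1) follows.

If (2.1) fails, there are unit vectors $v_k$ with $Sv_k\to0$ and $jv_k\to0$. Then $Tv_k\to0$. So (c) also implies (2.1).

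Assume (2.1). Let $\|Tu\|\le R$ and $\lambda=1+E(u)\le1+R\|u\|$. By (1.8) and (1.9), $\|Pu\|\le C\lambda^{1-1/q}$ and $[u]_1\le C\lambda^{1/2}$. Hence
$$\|u\|\le C\big(R+(1+R\|u\|)^{1-1/q}\big),$$
which bounds $\|u\|$ in terms of $R$. Let also $\|Tv\|\le R$, and put $\delta=\|Tu-Tv\|$. From (2.1), (1.9) and (1.10),
$$\|u-v\|\le C_R(\delta+[u-v]_1)\le C_R\big(\delta+(\delta\|u-v\|)^{1/q}\big).$$
This proves (d). Finally, (d) implies (c) on taking $v=0$, and it implies (a) by completeness. ∎

**Corollary 2.1.** *Let $T$ be as in Theorem 2.2. Suppose that $\{u:E(u)\le1,\ \|Qu\|\le1\}$ is bounded for some compact linear operator $Q$ from $B$ into a Banach space. Then* (a)–(d) *hold and $\dim Z<\infty$.*

*Proof.* By (1.7) and homogeneity, $\|u\|\le C([u]_1+\|Qu\|)$. If $(u_k)$ is bounded and $Tu_k\to0$, then $[u_k]_1\to0$. Hence a subsequence converges, necessarily to a point of $Z$. This gives (c) and the compactness of the unit ball of $Z$. ∎

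The corollary contains the case (0.3).

*Remarks.* 1. A range which is not closed need not be linear. For $Tu=u^3$ on $H^1(0,1)$, the range contains $1+x$ and $-1$ but not $x$. Here $X=L^4$.

2. Reflexivity cannot be omitted. Let $B=Y\times Y^*$ with $Y$ non-reflexive. The canonical skew form defines an isomorphism $S$ of $B$ onto a proper closed subspace of $B^*$. For $e\notin R(S)$, the mapping $Tu=Su+\langle e,u\rangle^3e$ has a closed range which is not linear.

## 3. Applications: solvability

Let $\Omega\subset\mathbf R^n$ be a bounded Lipschitz domain, and let $W$ be a closed subspace of $H^m(\Omega,\mathbf R^N)$, with norm $\|\cdot\|_m$ and $m\ge1$. Write $Ju=(\partial^\alpha u)_{|\alpha|\le m}$. We consider
$$\langle Tu,v\rangle=\int_\Omega A(x,Ju)\cdot Jv\,dx$$
on the set $D$ of all $u\in W$ with $\int_\Omega A(x,Ju)\cdot Ju\,dx<\infty$. We assume:

(3.1) $A(x,\eta)$ is a polynomial in $\eta$ of degree at most $q-1$, with coefficients in $L^\infty(\Omega)$, and $A(x,0)=0$.

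(3.2) $(A(x,\eta)-A(x,\zeta))\cdot(\eta-\zeta)\ge0$.

(3.3) $\|u\|_m^2\le K(\langle Tu,u\rangle+\|u\|_{L^2}^2+1)$ for $u\in D$.

**Theorem 3.1.** *Under (3.1)–(3.3), $D$ is a reflexive Banach space, continuously embedded in $W$, and $T$ maps $D$ into $D^*$. The set $Z=T^{-1}(0)$ is a finite dimensional subspace. The equation $Tu=f\in D^*$ is solvable if and only if $f\perp Z$. The solution is unique modulo $Z$, and estimate* (d) *holds.*

*Proof.* Apply section 1 to $A(x,\cdot)$; the constants do not depend on $x$. By (1.4) and (1.6), $D$ is a linear space. Put $\tilde E(u)=\langle Tu,u\rangle+\|u\|_m^2$. By (1.3) and (3.1),
$$\int_\Omega|A(x,Ju)\cdot Jv|\,dx\le C\big(\tilde E(u)+\tilde E(v)\big).$$
Thus $T$ is well defined and satisfies (1.1), (1.2) on $D$. So does the sum of $T$ and the scalar product of $H^m$, whose energy is $\tilde E$.

Equip $D$ with the norm $[\,\cdot\,]_1$ belonging to this sum. It dominates a multiple of $\|\cdot\|_m$, and $D$ is complete by (1.7) and Fatou's lemma. Theorem 2.1 shows that $D$ is reflexive, and the last inequality gives $Tu\in D^*$. By (3.3) and Rellich's theorem, Corollary 2.1 applies with the embedding $Q:D\to L^2$. ∎

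If $m=1$ and the coefficients are given by a strictly monotone polynomial $A(\nabla u)$, then (3.3) is automatic; see (4.3).

## 4. Applications: regularity

Let $A:\mathbf R^{N\times n}\to\mathbf R^{N\times n}$ be a polynomial mapping of degree at most $q-1$. We assume that it is strictly monotone, that is, $G(\xi,\zeta)>0$ for $\xi\ne\zeta$. We normalize $A(0)=0$. From now on $G$, $E$ and $[\,\cdot\,]_\lambda$ refer to $A$, and $[\,\cdot\,]_\lambda^*$ is the dual norm.

Let $\Omega\subset\mathbf R^n$ be open and let $f$ be locally Lipschitz. A *finite energy solution* is a function $u\in H^1_{\rm loc}(\Omega,\mathbf R^N)$ with $E(\nabla u)\in L^1_{\rm loc}$ such that, in distributions,
$$-\operatorname{div}\sigma=f,\qquad\sigma:=A(\nabla u).\tag{4.1}$$

Suppose $A=F'$ with $F(0)=0$, and put $\varphi(t)=F(t\xi)$. Then $E(\xi)$, $F(\xi)$ and $F^*(A\xi)$ are the integrals of $\varphi''\ge0$ over $[0,1]$ with the weights $1$, $1-t$ and $t$. They are therefore comparable. In particular, local minimizers of $\int F(\nabla u)-f\cdot u$ are finite energy solutions. We call $F$ *uniformly convex* if
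$$\inf\{G(\xi,\zeta):|\xi-\zeta|=1\}>0.\tag{4.2}$$

**Theorem 4.1.** *Let $n\le3$, let $A$ be a strictly monotone polynomial mapping of degree at most $q-1$, and let $f$ be locally Lipschitz. Then every finite energy solution of (4.1) belongs to $C^\alpha_{\rm loc}$ for $\alpha<1/(2q-2)$. If $A$ is a gradient, then $E(\nabla u)\in L^3_{\rm loc}$ and $u\in C^{1/2}_{\rm loc}$.*

**Theorem 4.2.** *Let $n=2$, let $A=F'$ with a strictly convex polynomial $F$, and let $f$ be locally Lipschitz. Let $u$ be a finite energy solution of (4.1). If (4.2) holds, or if $u$ is locally Lipschitz, then $u\in C^1(\Omega)$. If in addition $f$ is analytic, then $u$ is analytic on the open set where $F''(\nabla u)$ is positive definite.*

*Remark.* Condition (4.2) holds if $F''(\xi)\ge c|\xi|^{p-2}I$ for some $p\ge2$. It also holds if $F$ is a sum of convex polynomials of degrees $\ge2$ whose leading forms have no common zero except $0$. Indeed, the coefficient estimate in Lemma 1.1 bounds the leading form of each summand at $\xi-\zeta$ by $CG(\xi,\zeta)$. We do not know whether (4.2) can be omitted for solutions not known to be Lipschitz.

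We first collect some consequences of section 1. Constants may now depend on $A$, $f$, $u$ and the compact sets involved. Since $[\,\cdot\,]_1$ is equivalent to the Euclidean norm, (1.7) and (1.8) give, for $\lambda\ge1$,
$$c|\xi|^2-C\le E(\xi)\le C(1+|\xi|^q),\qquad c\lambda^{-1/2}|\xi|\le[\xi]_\lambda\le C\lambda^{-1/q}|\xi|.\tag{4.3}$$
Put $\kappa=1/2$ if $A$ is a gradient, and $\kappa=1/q$ otherwise. By Theorem 1.2 and (4.3),
$$|A\xi-A\zeta|\le C\lambda^{1-1/q-\kappa}G(\xi,\zeta)^\kappa,\qquad\lambda=1+E(\xi)+E(\zeta).\tag{4.4}$$
Here the skew part is covered by $|\xi-\zeta|\le C\lambda^{1/2}[\xi-\zeta]_\lambda$ and $1/2\le1-1/q$.

Equation (4.1) may be tested with any compactly supported $v\in H^1$ such that $E(\nabla v)\in L^1$. Indeed, for the mollifications $v*\rho_\varepsilon$, (1.3), (1.6) and (4.3) give
$$|\sigma\cdot\nabla(v*\rho_\varepsilon)|\le C\big(1+E(\nabla u)+E(\nabla v)*\rho_\varepsilon\big),$$
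and the right side converges in $L^1_{\rm loc}$.

Write
$$\tau_hv=v(\cdot+h)-v,\qquad G_h=\tau_h\sigma\cdot\tau_h\nabla u,\qquad\lambda_h=1+E(\nabla u)+E(\nabla u(\cdot+h)).$$
Let $\eta$ be a Lipschitz cut-off function with $\tau_hu\otimes\nabla\eta\in L^q$. Testing the equations for $u$ and $u(\cdot+h)$ with $\eta\tau_hu$, we get
$$\int\eta G_h=-\int\tau_h\sigma\cdot(\tau_hu\otimes\nabla\eta)+\int\eta\,\tau_hf\cdot\tau_hu.\tag{4.5}$$
The last integral is $O(|h|^2)$.

The proofs of the two theorems rest on two lemmas. The first holds in every dimension $n\ge3$. The idea of gaining one dimension by the choice of $\eta$ is taken from Bella and Schäffner [1]; see also [6].

**Lemma 4.1.** *Let $n\ge3$. Suppose $E(\xi)\ge c|\xi|^p-C$, where $2\le p\le q$ and $\delta:=1/p-1/q<1/(n-1)$. Then every finite energy solution satisfies*
$$E(\nabla u)\in L^{n/(n-\theta)}_{\rm loc},\qquad0\le\theta<1/(1-\kappa).$$

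*Proof.* Put $k=n-1$ and $g=(1+E(\nabla u))^{1/q}$. By (1.11), $|\tau_hg|^q\le CG_h$. Let $\theta^*$ be the supremum of those $\theta\in[0,2]$ for which $\int_QG_h=O(|h|^\theta)$ on every cube $Q\Subset\Omega$. The value $0$ is admissible.

For $0<\theta<\theta^*$ we have $g\in W^{\theta/q,q}_{\rm loc}$. By the fractional Sobolev theorem it is thus enough to show that $\theta^*\ge1/(1-\kappa)$.

Take $\theta=0$ if $\theta^*=0$, and $0<\theta<\theta^*$ otherwise. Define $r$, $s$, $\beta$ by
$$\frac1r=1-\frac\theta k,\qquad\frac1s=\frac1q+\Big(1-\frac1q-\kappa\Big)\frac\theta k,\qquad\beta=k\Big(\frac1{pr}-\frac1s\Big)_+.$$
Note that $\beta\le k\delta<1$.

Fix a coordinate direction $i$ and write $Q_t=Q\cap\{x_i=t\}$. We claim that for every cube $Q\Subset\Omega$
$$\int\|g^q\|_{L^r(Q_t)}\,dt<\infty.$$
This is clear if $\theta=0$. Otherwise, use the bound on $G_h$ with an exponent larger than $\theta$ and with $h$ parallel to the slices. By Fubini's theorem the $q$-th power of the norm of $g$ in $W^{\theta/q,q}(Q_t)$ is integrable in $t$. This space embeds in $L^{qr}(Q_t)$, and the claim follows.

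Apply the claim on a slightly larger cube, and recall that $|\nabla u|^p\le Cg^q$. With Minkowski's inequality we see that the three functions
$$|h|^{-\theta}\int_{Q_t}G_h,\qquad\|\lambda_h\|_{L^r(Q_t)},\qquad|h|^{-1}\|\tau_hu\|_{L^{pr}(Q_t)}$$
have integrals in $t$ which are bounded independently of small $h$.

Let $Q_0$ be a smaller concentric cube. The $i$-th edge of $Q$ exceeds that of $Q_0$ by two intervals. In each of them, the three functions are at most $C$ on a set of at least half the measure. Call such $t$ good.

For almost every good $t$, the function $\tau_hu$ is bounded in $W^{1,pr}(Q_t)$. The Sobolev and Gagliardo–Nirenberg inequalities in $k$ variables give
$$\|\tau_hu\|_{L^q(Q_t)}\le C,\qquad\|\tau_hu\|_{L^s(Q_t)}\le C|h|^{1-\beta}.$$
Since $\kappa+(1-1/q-\kappa)/r+1/s=1$, (4.4) and Hölder's inequality yield
$$\int_{Q_t}|\tau_h\sigma||\tau_hu|\le C|h|^{\kappa\theta+1-\beta}.$$

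Now choose $\eta=\prod_i\eta_i(x_i)$ with $0\le\eta_i\le1$, equal to $1$ on $Q_0$ and to $0$ outside $Q$. We arrange that $|\eta_i'|\le C$ and that $\eta_i'$ vanishes off the good set for the direction $i$. This $\eta$ is admissible in (4.5). Hence $\int_{Q_0}G_h=O(|h|^{\theta'})$, where
$$\theta'=\kappa\theta+1-\beta=\min\{1+\kappa\theta,\ 1-k\delta+(1+\delta)\theta\}\le2.$$
Let $\theta\to\theta^*$. Since $1-k\delta>0$, the inequality $\theta'\le\theta^*$ forces $1+\kappa\theta^*\le\theta^*$. ∎

For $n=3$ the lemma applies with $p=2$ and every $q$, by (4.3). The cases $n<3$ reduce to this one: add variables on which $u$ does not depend, and replace $A$ by $(\xi,\xi')\mapsto(A\xi,\xi')$. Thus for $n\le3$
$$E(\nabla u)\in L^{3/(3-\theta)}_{\rm loc},\qquad u\in C^{(\theta-1)/2}_{\rm loc}\qquad\big(1<\theta<1/(1-\kappa)\big),\tag{4.6}$$
the second assertion by Morrey's embedding theorem.

**Lemma 4.2.** *Let $n\le3$ and $A=F'$, and put $\lambda(x)=1+E(\nabla u(x))$. Then $\sigma\in W^{1,4/3}_{\rm loc}$, and*
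$$\mu:=\lambda^{-1}\sum_i\big([\partial_i\sigma]_\lambda^*\big)^2$$
*is locally integrable. For Lipschitz functions $\eta\ge0$ with compact support,*
$$c\int\eta\mu\le-\sum_i\int\partial_i\sigma\cdot(\partial_iu\otimes\nabla\eta)+\int\eta\,\nabla f\cdot\nabla u.\tag{4.7}$$
*The function $\psi=(1+F^*(\sigma))^{1/2}$ is comparable to $\lambda^{1/2}$, belongs to $H^1_{\rm loc}$, and satisfies $|\nabla\psi|^2\le C\mu$.*

*Proof.* By (4.6), $u$ is continuous, $\lambda\in L^2_{\rm loc}$ and $\nabla u\in L^4_{\rm loc}$. Every Lipschitz cut-off function is now admissible in (4.5). By (4.4), $|\tau_h\sigma|^2\le C\lambda_hG_h$. Using $\eta^2$ in (4.5) and absorbing, we find
$$\int\eta^2G_h\le C\int\lambda_h|\tau_hu|^2|\nabla\eta|^2+C|h|^2\le C|h|^2.$$
Hence $\tau_h\sigma=O(|h|)$ in $L^{4/3}_{\rm loc}$, that is, $\sigma\in W^{1,4/3}_{\rm loc}$.

The dual norms increase with the index. So (1.12) gives $([\tau_h\sigma]_\lambda^*)^2\le C\lambda_hG_h$. Put $h=\varepsilon e_i$ in (4.5) and divide by $\varepsilon^2$. Along a sequence $\varepsilon\to0$ we have $\tau_h\sigma/\varepsilon\to\partial_i\sigma$ and $\lambda_h\to2\lambda-1$ almost everywhere. On the left we apply Fatou's lemma. On the right the difference quotients of $\sigma$ and $u$ converge in $L^{4/3}$ and $L^4$, respectively. This proves (4.7), and with it $\mu\in L^1_{\rm loc}$.

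Finally, $F^*$ is of class $C^1$ with gradient $A^{-1}$, and $[\nabla u]_\lambda\le1$. On almost every line parallel to $e_i$,
$$2\psi|\partial_i\psi|=|\nabla u\cdot\partial_i\sigma|\le[\partial_i\sigma]_\lambda^*\le(\lambda\mu)^{1/2}.$$
The assertions on $\psi$ follow. ∎

*Proof of Theorem 4.1.* The first statement is contained in (4.6). In the gradient case, Lemma 4.2 gives $\psi\in L^6_{\rm loc}$. Hence $E(\nabla u)\in L^3_{\rm loc}$, $\nabla u\in L^6_{\rm loc}$ and $u\in C^{1/2}_{\rm loc}$. ∎

*Proof of Theorem 4.2.* Controlling unbounded coefficients in the plane by an $H^1$ function goes back to Frehse and Seregin [10]; see [2]. Since $F''$ may degenerate, we use a non-linear inequality on circles and integrate it as in Łojasiewicz's finite length argument.

Fix a compact set $K\subset\Omega$, and $R\le1$ with $2R<\operatorname{dist}(K,\partial\Omega)$. Let $B_r$, $r\le R$, be the discs about a point $x_0\in K$. All constants are independent of $x_0$ and $r$. Put
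$$e(r)=r+\int_{B_r}\mu,\qquad\ell(r)=(re'(r))^{1/2},$$
and let $H(r)\ge1$ be the mean value of $\psi$ on $\partial B_r$. Then $e(R),H(R)\le C$, and for almost all $r$
$$r\le\ell^2,\qquad\int_{\partial B_r}\mu^{1/2}\le C\ell,\qquad|H'|\le C\ell/r.\tag{4.8}$$
By Schwarz's inequality, $H(r)^2\le C(1+\log(R/r))$.

We claim that for almost all $r$
$$\ell/r\le CH^{1-2/q}\,(e^{1/q})'.\tag{4.9}$$
If $\ell>H$, then $\ell/r\le\ell^2/r=e'$, and (4.9) follows from $e\le C$.

So let $\ell\le H$. We may suppose that $\sigma$ and $\psi$ are absolutely continuous on $\partial B_r$. Then $\xi:=A^{-1}(\sigma)$ is a continuous representative of $\nabla u$ there. By (4.8), $\psi\le H+C\ell$ on this circle. Hence $\lambda\le\Lambda:=C_0H^2$ on $\partial B_r$, with a fixed $C_0\ge1$. Put
$$Y=\Lambda^{1/2-1/q}\ell,\qquad q'=q/(q-1).$$
The dual forms of (1.8) and (4.3), together with (4.8), give
$$\sum_i\int_{\partial B_r}[\partial_i\sigma]_\Lambda^*\le C\Lambda^{1/2}\ell,\qquad\int_{\partial B_r}|\nabla\sigma|\le CY.\tag{4.10}$$
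For $x,y\in\partial B_r$ write $G=G(\xi(x),\xi(y))$. By (4.10) and (1.10),
$$G\le[\sigma(x)-\sigma(y)]_\Lambda^*\,[\xi(x)-\xi(y)]_\Lambda\le CYG^{1/q},$$
that is,
$$G\le CY^{q'}.\tag{4.11}$$

Next, let $\eta$ in (4.7) tend radially to the characteristic function of $B_r$. For almost all $r$, with $\nu$ the outer normal,
$$c\int_{B_r}\mu\le\sum_i\int_{\partial B_r}(\partial_i\sigma\,\nu)\cdot\partial_iu+Cr.$$
The differentiated equation gives
$$\int_{\partial B_r}\partial_i\sigma\,\nu=-\int_{B_r}\partial_if=O(r^2).$$
We may therefore subtract from $\nabla u$ one of the values of $\xi$ on the circle. The error is at most $Cr^2\Lambda^{1/2}\le Cr$. With (4.10) we obtain
$$e(r)\le CY\operatorname*{osc}_{\partial B_r}\xi+Cr.\tag{4.12}$$

We deduce that
$$e(r)\le CY^{q'}.\tag{4.13}$$
For $Y\ge1$ this is trivial, since $e\le C$. Let $Y\le1$, so that $G\le C$ by (4.11). We show that $|\xi(x)-\xi(y)|\le CG^{1/q}$. Under (4.2), Lemma 1.1 for the translates of $A$ gives
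$$G(\xi,\zeta)\ge c\min(|\xi-\zeta|^2,|\xi-\zeta|^q),$$
which suffices. If instead $u$ is locally Lipschitz, we use (1.10) with a fixed $\lambda$. In both cases (4.11) yields $\operatorname{osc}\xi\le CY^{1/(q-1)}$. Since also $r\le\ell^2\le Y^2\le Y^{q'}$, (4.12) gives (4.13).

Inequality (4.13) says that $e^{1-1/q}\le CH^{1-2/q}\ell$. As $\ell/r=e'/\ell$, the claim (4.9) is proved.

From (4.8) and (4.9),
$$|(H^{2/q})'|\le C(e^{1/q})'.$$
Thus $H\le C$ on $(0,R)$, uniformly in $x_0\in K$. Since $K$ was arbitrary, $\psi$ and $\lambda$ are locally bounded. In particular $|\nabla\sigma|^2\le C\mu$ locally.

Let $\sigma_r$ be the mean value of $\sigma$ on $\partial B_r$. Then $|\sigma_r'|\le C\ell/r$, and (4.9) gives
$$|\sigma_r-\sigma_\rho|\le Ce(r)^{1/q},\qquad0<\rho<r.$$
As $r\to0$, $e(r)$ tends to zero uniformly in $x_0$. The means of $\sigma$ over discs are continuous in $x_0$, and they therefore converge uniformly on $K$. Hence $\sigma$ and $\nabla u=A^{-1}(\sigma)$ are continuous.

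Near a point where $F''(\nabla u)>0$, $u$ is now a $C^1$ solution of a uniformly elliptic analytic system. Such solutions are analytic when $f$ is analytic [14]. ∎

**Example 1.** The restriction $n\le3$ in Theorem 4.1 is necessary. The following is a case of the examples in [11], [13]. Let $n=4$, $N=1$ and
$$F(\xi)=\tfrac12(\xi_1^2+\xi_2^2+\xi_3^2)+\tfrac18\xi_4^8.$$
For a suitable $c>0$, the function $u=c\,x_4^{4/3}(x_1^2+x_2^2+x_3^2)^{-1/6}$ is a finite energy solution in $\{x_4>0\}$ with $f=0$. It is not locally bounded.

**Example 2.** Without the gradient structure, Lipschitz solutions in the plane need not be $C^1$. For scalar equations with a merely continuous field this was found by Lacombe and Lamy [12]. Here is a cubic system with the same behaviour.

For $u:\mathbf C\to\mathbf C$ identify $\nabla u$ with $(a,b)=(u_z,u_{\bar z})$, and put
$$A(a,b)=\big(\tfrac14|a|^2a,\ b+\tfrac12a^2\big).$$
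A direct calculation gives
$$G\big((a+h,b),(a-h,b')\big)=|b-b'+ah|^2+|h|^4+2(\operatorname{Re}a\bar h)^2.$$
Thus $A$ is strictly monotone. The function $u=z^2/\bar z$ is Lipschitz but not $C^1$. It satisfies $|u_z|=2$ and $u_z^2=-4u_{\bar z}$, so that $A(\nabla u)=(u_z,-u_{\bar z})$. Since
$$\int\big(u_z\overline{\varphi_z}-u_{\bar z}\overline{\varphi_{\bar z}}\big)=0$$
for all test functions $\varphi$, it solves $\operatorname{div}A(\nabla u)=0$.

## References

1. P. Bella and M. Schäffner, On the regularity of minimizers for scalar integral functionals with $(p,q)$-growth, *Anal. PDE* 13 (2020).
2. M. Bildhauer and M. Fuchs, Two-dimensional anisotropic variational problems, *Calc. Var. Partial Differential Equations* 16 (2003).
3. P. Bousquet and L. Brasco, $C^1$ regularity of orthotropic $p$-harmonic functions in the plane, *Anal. PDE* 11 (2018).
4. H. Brezis and A. Haraux, Image d'une somme d'opérateurs monotones et applications, *Israel J. Math.* 23 (1976).
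5. P. J. Cohen, A counterexample to the closed graph theorem for bilinear maps, *J. Funct. Anal.* 16 (1974).
6. C. De Filippis, L. Koch and J. Kristensen, Quantified Legendreness and the regularity of minima, *Arch. Ration. Mech. Anal.* 248 (2024); arXiv:2312.14659.
7. D. De Silva and O. Savin, Minimizers of convex functionals arising in random surfaces, *Duke Math. J.* 151 (2010).
8. R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.
9. J. Frehse, Solvability and alternative theorems for a class of non-linear functional equations in Banach spaces, *Ark. Mat.* 17 (1979).
10. J. Frehse and G. Seregin, Regularity of solutions to variational problems of the deformation theory of plasticity with logarithmic hardening, *Amer. Math. Soc. Transl. Ser. 2* 193 (1999).
11. M. Giaquinta, Growth conditions and regularity, a counterexample, *Manuscripta Math.* 59 (1987).
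12. T. Lacombe and X. Lamy, On $C^1$ regularity for degenerate elliptic equations in the plane, preprint, 2024.
13. P. Marcellini, Regularity and existence of solutions of elliptic equations with $p,q$-growth conditions, *J. Differential Equations* 90 (1991).
14. C. B. Morrey, *Multiple Integrals in the Calculus of Variations*, Springer, 1966.
15. R. R. Phelps, Lectures on maximal monotone operators, arXiv:math/9302209.
16. L. Slot, D. Steurer and M. Wiedmer, Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440.
17. E. Zeidler, *Nonlinear Functional Analysis and its Applications II/B*, Springer, 1990.
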